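# Impurity Importance of Fully Grown Randomized Trees: Continuous and Discrete Features

Claude

*Autonomous unpublished manuscript*

## Abstract

Mean decrease of impurity (MDI) is the feature importance that tree ensembles report by default. A fully grown tree interpolates its training data, so its importances add up to the variance of the signal plus the variance of the noise. How the noise is divided among the features has remained unknown. We determine this division for trees that choose the best of finitely many random cut points at each node, a family that includes Extra-Trees. If $d$ features are continuous and the average noise variance is $\sigma^2$, then in the large-sample limit each continuous feature receives exactly $\sigma^2/d$, and each finite-valued feature receives nothing. This holds for a single tree, for dependent features, for heteroscedastic noise, and for every continuous regression function. For independent features, we also show that the remaining importance lies between the first-order and total Sobol indices. It follows that appending one redundant feature is enough to remove the bias and to estimate $\sigma^2$ from the training data alone.

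## 1 Introduction

Tree ensembles are used to rank features as well as to predict. The most common score, MDI, credits each feature with the reduction of training error achieved by the splits on that feature [3]. It costs nothing to compute. It also gives positive scores to useless features and favors continuous features over discrete ones [17].

The total size of this bias is easy to find. Trees are usually grown until they interpolate, so the scores must account for all the label noise. The individual scores are much harder to find. Existing limit theorems treat population trees or trees of fixed depth, and therefore leave out the small nodes in which the noise is fitted. In a fully grown tree, each small node has been selected by a long sequence of label-dependent decisions.

A related allocation problem has an exact answer in linear regression. Ju, Lin, Squillante, Liang and Shroff [7] interpolate noisy data with $p$ common and $p_{(1)}$ task-specific Gaussian features, and then keep only the common coefficients. By rotational symmetry, the common part receives the fraction $p/(p+p_{(1)})$ of the fitted noise, whatever the signal is. Redundant features that are fitted and then discarded thus carry noise away from the features of interest.

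In this paper, we use that idea to find the limit of the MDI bias. We write MDI as the energy of the labels in orthogonal blocks, one per feature, and replace rotations by exchanges of two features inside a node. For trees with random cut points, we show that *the fitted noise is divided equally among the continuous features, and none of it goes to the discrete ones*. As a consequence, *the importance of one redundant feature measures the bias of every continuous feature*.

### 1.1 Related Work

Strobl et al. [17] documented the preference of MDI for features with many possible cut points. Sandri and Zuccolotto [15] and Nembrini et al. [14] proposed to subtract the importance of artificial features, and supported this correction by experiments. Li et al. [11] bounded the total importance of uninformative features in terms of tree depth and minimum leaf size. Their bound gives no information for leaves of size one. That paper and [18] also give corrections that use held-out data.

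Added noise features are known to regularize linear interpolation [10], and were observed to regularize bagged trees [13]. The recent preprint [19] studies their effect on tree complexity and MDI through a population analysis. Louppe et al. [12] gave an exact formula for the MDI of totally randomized trees, with categorical features and an infinite sample. No noise is fitted in that setting.

The closest work is that of Scornet [16]. For additive models with independent features, he proved that the MDI of a population tree converges, as its depth grows, to the variance of the corresponding component. He also showed that the importances of a fully grown empirical tree exceed the signal variance, in total, by the noise variance. The share of each feature was left undetermined. We determine it for the randomized splitting rules of [4, 6]. Our proof does not cover exhaustive search over cut points (see Section 4.2).

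## 2 System Model

### 2.1 Ground truth

The input $x=(x^{(1)},\dots,x^{(D)})$ takes values in
$$\mathcal X=[0,1]^d\times F_{d+1}\times\dots\times F_D,$$
where $1\le d\le D$ and each $F_j\subset[0,1]$ is finite. We call the first $d$ features *continuous* and the others *discrete*. Let $Q_x$ be the conditional law of the real output $y$, and define
$$f(x)=\mathbb E[y\mid x],\qquad \sigma^2=\mathbb E\operatorname{Var}(y\mid x).$$

**Assumption 1.** The input has a continuous, strictly positive density $g$ with respect to the product of Lebesgue and counting measures. The map $x\mapsto Q_x$ is continuous in total variation. Moreover, $\sup_x\mathbb E[y^4\mid x]<\infty$ and $\inf_x\operatorname{Var}(y\mid x)>0$.

These conditions make $f$ continuous. They cover $y=f(x)+\tau(x)\xi$, where $f$ and $\tau>0$ are continuous and the independent centered noise $\xi$ has a density and four moments. They also cover binary labels with a continuous class probability in $(0,1)$. In that case our impurity is proportional to the Gini index.

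### 2.2 Training samples and impurity gains

We observe $n$ independent samples $(x_i,y_i)$ and write $\mathbf y=(y_i)_i$ and $\mathbf f=(f(x_i))_i$. A node is a set $S$ of sample indices. Suppose that a cut divides a node of size $m$ into a left child $L$ of size $k$ and a right child $S\setminus L$. The cut defines the unit vector
$$\psi=\sqrt{\frac{m}{k(m-k)}}\Big(\mathbf 1_L-\frac km\mathbf 1_S\Big).\tag{1}$$
Its *gain*, the decrease in the sum of squared residuals, equals $\langle\psi,\mathbf y\rangle^2$.

### 2.3 Options for drawing cut points

Fix integers $m_{\rm try},R\ge1$. At each node of size at least two, draw $m_{\rm try}$ of the features that are not constant in the node, uniformly without replacement and in random order. If fewer are available, draw all of them. For each drawn feature, generate $R$ candidate cuts from independent uniform variables $u\in(0,1)$, in one of two ways.

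**Option A:** Cut at $a+u(b-a)$, where $a$ and $b$ are the smallest and largest values of the feature in the node. With $R=1$, this is the Extra-Trees algorithm [4].

**Option B:** If the feature takes $r$ distinct values in the node, send the smallest $\lceil u(r-1)\rceil$ of them to the left. This is a form of the randomized splitting studied in [6].

The *greedy* tree uses the candidate of largest gain, with ties going to the earliest candidate. It is grown until all leaves are singletons. Stopping at nodes with constant labels would give the same MDI. Each node has at most $K=Rm_{\rm try}$ candidates.

### 2.4 Importance evaluation

The vectors (1) of the chosen cuts form an orthonormal basis of the complement of the constant vector. This representation is standard [1, 9]. Let $\Pi_j$ be the orthogonal projection onto the vectors that belong to cuts on feature $j$, and define
$$\mathrm{MDI}_j=\frac1n\|\Pi_j\mathbf y\|^2,\qquad I_j=\frac1n\|\Pi_j\mathbf f\|^2.$$
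The *signal importance* $I_j$ is the score that the same tree would report if it were evaluated on noiseless labels. The difference $\mathrm{MDI}_j-I_j$ is the bias that we study.

## 3 Main Results for Impurity Importance

We give one theorem for the noise and one for the signal. Both hold under Assumption 1, for either option, and for all fixed $m_{\rm try}$ and $R$. All limits are taken as $n\to\infty$.

**Theorem 1 (noise share).** *In $L^1$, and hence in probability,*
$$\mathrm{MDI}_j-I_j\longrightarrow\begin{cases}\sigma^2/d,&\text{if feature } j\text{ is continuous},\\ 0,&\text{if feature } j\text{ is discrete}.\end{cases}$$

**Theorem 2 (signal share).** *Let $A$ be a set of features such that $x^{(A)}$ is independent of $x^{(A^c)}$. Then*
$$\operatorname{Var}\mathbb E[f\mid x^{(A)}]-o(1)\ \le\ \sum_{j\in A}I_j\ \le\ \mathbb E\operatorname{Var}(f\mid x^{(A^c)})+o(1),$$
*where the error terms tend to zero in $L^1$.*

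The proofs are in Appendices B and C. Because the convergence is in $L^1$, both theorems extend to averages over any number of trees.

### 3.1 Insights on the noise

**(1) The share does not depend on relevance.** A strong predictor and a useless continuous feature receive the same amount of noise. This remains true when the features are correlated, and when the noise level depends on only one of them. Differences between the scores of continuous features are therefore asymptotically free of noise.

**(2) Greediness does not change the share.** The limit is the same for totally randomized trees ($K=1$) and for trees that compare many cuts on every feature. Only the signal importances can depend on $m_{\rm try}$ and $R$ in the limit.

### 3.2 Insights on the signal

**(3) Additive models have an explicit limit.** If the features are independent and $f=\sum_jf_j(x^{(j)})$, the two bounds in Theorem 2 coincide. Thus
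$$\mathrm{MDI}_j\longrightarrow\operatorname{Var}f_j(x^{(j)})+\frac{\sigma^2}{d}\mathbf 1\{j\le d\}.\tag{2}$$

**(4) The preference for continuous features has a sharp threshold.** In the setting of (2), a discrete feature whose component has variance $V$ eventually ranks below a useless continuous feature if $V<\sigma^2/d$. It ranks above that feature if $V>\sigma^2/d$. In the first case, more data will not correct the ranking.

## 4 Further Discussion

### 4.1 Can redundant features remove the bias?

Append $q\ge1$ independent uniform features, independent of $(x,y)$, and grow the tree on the enlarged input. Let $\mathrm{MDI}_*$ be the importance of one appended feature.

**Proposition 1.** *The following limits hold in $L^1$ for the enlarged tree:*
$$\sum_{j=1}^D(\mathrm{MDI}_j-I_j)\to\frac{d}{d+q}\,\sigma^2,\qquad (d+q)\,\mathrm{MDI}_*\to\sigma^2,$$
$$\mathrm{MDI}_j-\mathbf 1\{j\le d\}\,\mathrm{MDI}_*-I_j\to0\qquad(1\le j\le D).$$

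The first limit has the same factor as the noise term of [7]. The second estimates the Bayes risk from one interpolating tree. The third proves that the subtraction principle of [14, 15] is consistent for these trees when the artificial features are drawn independently. A single artificial feature is enough.

### 4.2 What about exhaustive search?

Our proof uses the fact that a greedy decision conveys at most $\log K$ nats about the labels, whatever the size of the node. The exhaustive rule of CART compares about $m$ cuts per continuous feature in a node of size $m$, so the argument does not apply to it. We expect the same limit but have not proved it. We also give no rate of convergence, and we do not treat bootstrap resampling.

## 5 Conclusion

We have found the exact asymptotic bias of impurity importance for fully grown trees with random cut points. The equal division of fitted noise known for Gaussian linear interpolation holds for these trees too, even though neither the data nor the greedy selection is symmetric. Exhaustive splitting and rates of convergence remain open.

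---

# Supplemental Material

## A Some useful lemmas

The constants $C,c>0$ may depend on the data distribution, $m_{\rm try}$ and $R$. They never depend on $n$ or on the integer $M$ below. We attach the algorithm's random inputs in advance to the addresses of the infinite binary tree. At each address, these inputs are an ordering of the features and a list of uniform variables.

Fix $M$ and let $n>M$. A node is *upper* if its size exceeds $M$. It is a *frontier node* if it is not upper but its parent is. If there are $N$ upper nodes, then there are $N+1$ frontier nodes, and they partition the sample. The *mass* of a family of disjoint nodes is the fraction of the samples that they contain.

We write $\Pi_j=\Pi_j^{\rm up}+\Pi_j^{\rm lo}$, according to whether a cut is made at an upper node or not. Omitting $j$ means summing over all features. "Whp" means with probability tending to one as $n\to\infty$ with $M$ fixed. By Cauchy–Schwarz and the law of large numbers, whp
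$$\frac1n\sum_{i\in S}y_i^2\le C\sqrt{|S|/n}\qquad\text{for all }S.\tag{3}$$

The *content* of a node is its list of samples. Its *box* records the smallest interval containing its values for each continuous feature, and the set of its values for each discrete feature. The *side* of a feature is its maximum minus its minimum in the node.

Let $P_{m,B}$ be the law of $m$ independent samples conditioned on having box $B$. For $m\ge2$ it has the following description.

- If $g$ is constant, the columns are independent. A continuous column has its two endpoints in random rows and is uniform elsewhere.
- For general $g$, this law is reweighted by $\prod_ig(x_i)$.
- Given the inputs, the labels are independent with laws $Q_{x_i}$.

In particular, condition on the at most $2d$ rows that attain the endpoints. The other inputs are then independent with density proportional to $g$ on $B$, subject to the requirement that all listed discrete values occur. This requirement has probability at least $1-Ce^{-cm}$.

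The *blind* tree has the same candidates as the greedy tree, but chooses uniformly among them at each upper node. We write $\mathbb E_0$ for its expectation.

**Lemma 1.** *(a) Grow a tree to any stage with blind or prescribed choices. Condition on the random inputs used so far, and on the index sets and boxes of all nodes. Then the contents of the current leaves are independent, with laws $P_{m,B}$.*

*(b) Under $P_{m,B}$, let $k_*$ be the size of the smaller child of a random cut on a given nonconstant feature. Then $\mathbb P(k_*\le tm)\le Ct$ for all $t>0$.*

*Proof.* (a) Fix the random inputs and a proposed assignment of indices to leaves. The boxes of the leaves determine the boxes of their ancestors. Under either option, these boxes and the sizes determine whether the cuts produce the proposed assignment. We are therefore conditioning independent groups of samples on their boxes only.

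(b) Since $k_*\ge1$, we may assume that $m$ is large and $tm\ge1$. The claim is immediate for a continuous feature under Option B. In all other cases, each of the $m'\ge m-2d$ free rows goes left with probability at least $cu$, and right with probability at least $c(1-u)$. Now use
$$\int_0^1\mathbb P\big(\mathrm{Bin}(m',cu)\le l\big)\,du\le\frac{l+1}{c(m'+1)}.$$
The requirement on discrete values costs a factor of at most two. ∎

**Lemma 2.** *In the greedy tree, whp $N+1\le Cn/M$. Moreover, let $G$ be a function of the data and the upper tree such that $\mathbb E_0[e^G2^{-N-1}]\le1$. Then in the greedy tree, whp $G\le Cn/M$.*

*Proof.* Given the data and the random inputs, the blind choices reproduce the greedy upper tree with probability at least $K^{-N}$. Hence, for every nonnegative function $\Phi$ of the data and the upper tree,
$$\mathbb E[K^{-N}\Phi]\le\mathbb E_0\Phi.\tag{4}$$

Put $\Gamma=eK$ and $\theta=1/(3\Gamma)$. We show by induction that, for a large constant $\lambda$, a blind tree started from $P_{m,B}$ satisfies
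$$\mathbb E_0\Gamma^N\le e^{\lambda m/M}\big(\theta+e^{-\lambda m/M}\big).$$
For $m\le M$, the left side is one. For $m>M$, Lemma 1(a) and the induction hypothesis give
$$\mathbb E_0\Gamma^N\le\Gamma e^{\lambda m/M}\big(\theta^2+2\theta\,\mathbb E_0e^{-\lambda k_*/m}+e^{-\lambda}\big).$$
Lemma 1(b) gives $\mathbb E_0e^{-\lambda k_*/m}\le C/\lambda$. The right side is thus at most $\theta e^{\lambda m/M}$ for large $\lambda$, which completes the induction.

By (4), $\mathbb Ee^N\le e^{\lambda n/M}$, and Markov's inequality proves the first claim. Also by (4), $\mathbb E[e^G(2K)^{-N-1}]\le1$. Thus $G\le(N+1)\log(2K)+n/M$ with probability at least $1-e^{-n/M}$. ∎

**Lemma 3.** *Let $0<\pi\le1/2$ and $\varphi(\pi)=C/\log(1/\pi)$. For each $m\in(\pi M,M]$ and each box $B$, designate a set of "bad" contents of $P_{m,B}$-probability at most $\pi$. Whp, the frontier nodes of the greedy tree that are bad or have size at most $\pi M$ have mass at most $\varphi(\pi)$.*

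*Proof.* Let $W$ count the bad frontier nodes. Lemma 1(a) gives $\mathbb E_0[\pi^{-W}2^{-N-1}]\le1$. By Lemma 2, whp $W\log(1/\pi)\le Cn/M$. The mass in question is at most $(MW+\pi M(N+1))/n$. ∎

It will be essential that $\varphi$ does not depend on $M$.

**Lemma 4.** *(a) Whp, $\|\Pi^{\rm up}(\mathbf y-\mathbf f)\|^2\le Cn/\sqrt M$.*

*(b) Suppose that $x^{(A)}$ is independent of $x^{(A^c)}$. Let $\phi$ be a bounded function of $x^{(A^c)}$, with vector of sample values $\boldsymbol\phi$. Whp, $\sum_{j\in A}\|\Pi_j^{\rm up}\boldsymbol\phi\|^2\le C\|\phi\|_\infty^2\,n/M$.*

*Proof.* We use Hoeffding's inequality [5] in the following form. Let $Z$ be a centered sum of $k$ terms bounded by $b$, divided by $\sqrt k$. If the terms are independent, or are sampled without replacement, then $\mathbb Ee^{cZ^2/b^2}\le2$.

(a) Truncate $y_i-f(x_i)$ at level $b=M^{1/4}$ and center it given $x_i$. Call the result $\xi_i$. The remainder has second moment at most $C/b^2$, so whp its squared norm is at most $Cn/b^2$. We also have
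$$\|\Pi^{\rm up}\boldsymbol\xi\|^2\le\sum_{S\text{ frontier}}\frac1{|S|}\Big(\sum_{i\in S}\xi_i\Big)^2.$$
Given the inputs and the blind tree, the $\xi_i$ are independent and centered. Lemma 2 therefore applies to $c/b^2$ times the right side, and bounds that sum by $Cb^2n/M$.

(b) Condition on the $A^c$-parts of all inputs, and grow the blind tree one node at a time. Permuting the $A$-parts within a current leaf preserves the law of the inputs and every box. It therefore preserves the history. For a cut on a feature in $A$, the left child is thus a uniform subset of its size.

Apply Hoeffding's inequality to the smaller child. It shows that $\exp(c\langle\psi,\boldsymbol\phi\rangle^2/\|\phi\|_\infty^2)$ has conditional expectation at most two. Multiply these bounds over the upper nodes and apply Lemma 2. ∎

## B Proof of Theorem 1

For the content of a node $S$, let $H_j(S)$ be the total gain on feature $j$ in the greedy tree grown from $S$. When $d\ge2$, define
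$$h(S)=\frac1{|S|}\,\mathbb E\big[H_1(S)-H_2(S)\mid\text{content of }S\big].$$
Then $|h(S)|$ is at most the empirical variance of the labels in $S$.

We need two more lemmas, which are proved in Appendices B.1 and B.2. In the *pure-noise model* with label law $Q$, there are $d$ independent uniform features, no discrete features, and labels independent of the inputs.

**Lemma 5.** *Let $d\ge2$, and let $Q$ have positive variance and a finite fourth moment. Let $h_m$ be the value of $h$ on $m$ samples from the pure-noise model. Then $h_m\to0$ in probability.*

**Lemma 6.** *For all $M$ and $\eta>0$, the mass of the frontier nodes with some side longer than $\eta$ tends to zero in probability.*

Put $b_j=\mathrm{MDI}_j-I_j$. Since $|b_j|\le(\|\mathbf y\|^2+\|\mathbf f\|^2)/n$, these variables are uniformly integrable. It is enough to prove convergence in probability. Their sum is the difference of the empirical variances of $\mathbf y$ and $\mathbf f$, so
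$$\sum_jb_j\to\sigma^2.\tag{5}$$
Lemma 6 and uniform continuity give $\|\Pi^{\rm lo}\mathbf f\|^2=o_P(n)$. Together with Lemma 4(a), this shows that whp
$$\Big|b_j-\frac1n\sum_{S\text{ frontier}}H_j(S)\Big|\le CM^{-1/4}.\tag{6}$$

**Discrete features.** By Lemma 6, a discrete feature is constant in all frontier nodes except for a family of mass $o_P(1)$. By (3), the normalized sum in (6) tends to zero. Since $M$ is arbitrary, $b_j\to0$.

**Continuous features.** In view of (5), it remains to prove that $b_1-b_2\to0$ when $d\ge2$. The argument applies to any pair of continuous features.

Given the data and the upper tree, the frontier subtrees are independent. The conditional variance of $n^{-1}\sum_S(H_1(S)-H_2(S))$ is at most $Mn^{-2}\sum_iy_i^4$, which tends to zero. Hence (6) gives, whp,
$$\Big|b_1-b_2-\sum_{S\text{ frontier}}\frac{|S|}n\,h(S)\Big|\le CM^{-1/4}.\tag{7}$$

Fix $\delta\in(0,1/2)$. Let $\Omega$ be the set of $x$ for which the pure-noise model with label law $Q_x$ satisfies $\mathbb P(|h_m|>\delta)\le\delta/2$ for all $m\ge m_0$. By Lemma 5, we can choose $m_0$ so that $\mathbb P(x\in\Omega)\ge1-\delta$. Take any $M\ge m_0/\delta$.

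Call a box *flat* if it meets $\Omega$ and all its sides are at most $\eta$. Choose $\eta$ so small that the following two properties hold for every flat box $B$ and every $m\le M$.

- The discrete features are constant on $B$.
- After rescaling $B$ to the unit cube, $P_{m,B}$ is within $\delta/2$ in total variation of the similarly rescaled pure-noise model with label law $Q_x$, where $x\in B\cap\Omega$.

This is possible by Assumption 1 and compactness. Rescaling does not change $h$. Thus $P_{m,B}(|h|>\delta)\le\delta$ for flat $B$ and $m_0\le m\le M$.

By Lemma 3, whp the flat frontier nodes with $|h|>\delta$ have mass at most $\varphi(\delta)$. A node that is not flat has a long side, or has all its inputs outside $\Omega$. By Lemma 6 and the law of large numbers, whp such nodes have mass at most $2\delta$. Now (3) and (7) give, whp,
$$|b_1-b_2|\le\delta+C\sqrt{2\delta+\varphi(\delta)}+CM^{-1/4}.$$
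Taking $\delta$ small and $M$ large completes the proof. ∎

### B.1 Proof of Lemma 5

Exchanging features 1 and 2 changes the sign of $h$, so $h_m$ has a symmetric law. We must exclude the possibility that some samples favor feature 1 and others favor feature 2. Define
$$\alpha=\inf\{t:\ \mathbb P(h_m>t)\to0\}\in[0,\operatorname{Var}Q].$$
By symmetry, it suffices to show that $\alpha=0$. Suppose that $\alpha>0$. In the pure-noise model, the law of $h$ under $P_{m,B}$ is that of $h_m$, whatever the box $B$.

**Step 1: values near $\alpha$ have probability bounded below.** Fix $\pi_0$ with $\varphi(\pi_0)\le1/2$, and let $0\le t<\alpha$. We claim that $\mathbb P(h_m>t)>\pi_0$ for infinitely many $m$.

Suppose not. For a sample of size $n$, put
$$Y=\frac{\|\Pi_1^{\rm up}\mathbf y\|^2-\|\Pi_2^{\rm up}\mathbf y\|^2}{n}+\sum_{S\text{ frontier}}\frac{|S|}n\,h(S).\tag{8}$$
Then $\mathbb E[Y\mid\text{data}]=h_n$. Also $|Y|$ is at most the empirical variance of the labels, so these variables are uniformly integrable.

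Fix a small $\delta>0$ and take $M$ large. Apply Lemma 3 twice, with $\pi=\pi_0$ and with $\pi=\delta$. Whp, the frontier nodes with $h>t$ have mass at most $1/2$, and those with $h>\alpha+\delta$ have mass at most $\varphi(\delta)$. By (3) and Lemma 4(a), whp
$$Y\le\beta:=\frac{t+\alpha+\delta}{2}+C\sqrt{\varphi(\delta)}+CM^{-1/2}.$$
We can choose $\delta$ and $M$ so that $\beta<\alpha$. Jensen's inequality gives $\mathbb E(h_n-\beta)_+\le\mathbb E(Y-\beta)_+\to0$, contrary to the definition of $\alpha$.

Consequently, along some sequence of sample sizes $m\to\infty$, there are numbers $\delta_m\to0$ such that
$$\mathbb P(E_m)>\pi_0,\qquad E_m=\{h_m>\alpha-\delta_m\}.$$
We work along this sequence from now on. The event $E_m$ depends only on the data.

**Step 2: on $E_m$, the descendants inherit the preference.** Fix a depth $r$. As in (4), the greedy law of the data and the first $r$ levels is at most a constant times their law under blind choices. Lemma 1 therefore gives three facts.

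- With probability tending to one, all nodes of depth $r$ exist. Their relative sizes are bounded away from zero in probability.
- Each of them satisfies $h\le\alpha+o_P(1)$.
- The gains above them are $O_P(1)$, since a blind cut has expected gain $\operatorname{Var}Q$.

Define $Y$ as in (8), with the nodes of depth $r$ in place of the frontier. Then $(Y-\alpha)_+\to0$ in $L^1$, while $\mathbb E[(\alpha-Y)\mathbf 1_{E_m}]\le\delta_m$. Hence $(\alpha-Y)\mathbf 1_{E_m}\to0$ in $L^1$.

If a node $S$ of depth $r$ has $h(S)\le0$, then $\alpha-Y\ge\alpha|S|/m-o_P(1)$. Thus, for the node $S$ at any fixed address,
$$\mathbb P\big(E_m\cap\{h(S)\le0\}\big)\to0.\tag{9}$$

**Step 3: thin children cannot all inherit it.** In this step, let $K=R\min(m_{\rm try},d)$ be the exact number of candidates per node. Consider the first $T$ nodes of the rightmost path, and let $L_1,\dots,L_T$ be their left children. Number their candidates consecutively from $1$ to $TK$.

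For small $\varepsilon>0$, condition on the event that the uniform variable of candidate $l$ lies in $[\varepsilon^l,2\varepsilon^l]$ for every $l$. This event is independent of the data, and its probability is positive and does not depend on $m$. Write $\mathbb P_\varepsilon$ for the conditional law. By (9),
$$\liminf_m\ \mathbb P_\varepsilon\big(h(L_t)>0\text{ for all }t\le T\big)\ge\pi_0.\tag{10}$$

We now bound this probability from above. Fix $\mathbf c\in\{1,\dots,K\}^T$, and build the path by taking candidate $c_t$ at node $t$, regardless of the labels. Let $C_l$ be the left set of candidate $l$, whether or not that candidate is taken. Put
$$C_l^*=C_l\setminus\bigcup_{l'>l}C_{l'},\qquad Z_l=\frac1{\sqrt{|C_l^*|}}\sum_{i\in C_l^*}(y_i-\mathbb Ey),$$
with $Z_l=0$ if $C_l^*$ is empty.

By Lemma 1(a) and the law of large numbers, with probability tending to one we have $\varepsilon^l/2\le|C_l|/m\le3\varepsilon^l$ for all $l$. On this event, $|C_l^*|\ge(1-C\varepsilon)|C_l|$. The vector (1) of candidate $l$ then satisfies
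$$\big\|\psi_l-|C_l^*|^{-1/2}\mathbf 1_{C_l^*}\big\|^2\le C\varepsilon.$$
The sets $C_l^*$ are disjoint and independent of the labels. It follows that the $Z_l$ converge jointly to independent $\mathcal N(0,\operatorname{Var}Q)$ variables. On the same event, $\langle\psi_l,\mathbf y\rangle-Z_l$ has conditional second moment at most $C\varepsilon$.

Let $A_{\mathbf c}$ be the event that the greedy choices equal $\mathbf c$. Let $A_{\mathbf c}^*$ be the event that candidate $c_t$ maximizes $|Z_l|$ at node $t$, for every $t$. Independent Gaussians have no ties in absolute value, so
$$\mathbb P_\varepsilon(A_{\mathbf c}^*)\to K^{-T},\qquad\lim_{\varepsilon\to0}\limsup_m\mathbb P_\varepsilon(A_{\mathbf c}\triangle A_{\mathbf c}^*)=0.\tag{11}$$

For each $t$ with $c_t=K$, define an involution $\Sigma_t$ that changes only the inputs in $L_t$.

- Under Option A, rescale the box of $L_t$ to the unit cube, exchange columns 1 and 2, and scale back.
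- Under Option B, exchange the rank orders of columns 1 and 2 within $L_t$, keeping the set of values in each column.

Each $\Sigma_t$ preserves the boxes and index sets of the prescribed tree, as well as all candidate thresholds. By Lemma 1(a), it preserves the law of the data. It changes the sign of $h(L_t)$ and leaves $h(L_{t'})$ unchanged for $t'\ne t$. These involutions commute.

They also preserve every $C_l^*$. To see this, note that $L_t=C_{tK}$. For $l<tK$, the set $C_l^*$ excludes $L_t$, and the other inputs do not move. For $l=tK$, we have $C_l^*=L_t$. For $l>tK$, the candidate belongs to a node disjoint from $L_t$. Thus $A_{\mathbf c}^*$ is invariant, and
$$\mathbb P_\varepsilon\big(A_{\mathbf c}^*,\ h(L_t)>0\text{ for all }t\big)\le2^{-\#\{t:\,c_t=K\}}\,\mathbb P_\varepsilon(A_{\mathbf c}^*).$$

Sum over $\mathbf c$ and use (11). Comparison with (10) gives
$$\pi_0\le\Big(1-\frac1{2K}\Big)^T.$$
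This is false for large $T$, so $\alpha=0$. ∎

### B.2 Proof of Lemma 6

Call a cut *central* if, on the feature that is cut, both children have sides at most $\rho$ times that of the parent. Fix $\rho\in[2/3,1)$ so that every cut on a discrete feature is central.

Given $\delta,\kappa,\eta'>0$, call a content *favorable* if the following two conditions hold. The probabilities in them are over the uniform variable of one cut.

1. On each nonconstant feature, a cut is central and has gain above $\delta$ with probability at least $\kappa$.
2. On each continuous feature of side at most $\eta'$, a cut has gain at most $\delta$ with probability at least $\kappa$.

**Step 1: most contents are favorable.** We claim that for every $\pi>0$ there are $\delta,\kappa,m_0$ with the following property. For every $M$, there is $\eta'>0$ such that
$$P_{m,B}(\text{favorable})\ge1-\pi\qquad\text{for all }B\text{ and all }m_0\le m\le M.\tag{12}$$

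For condition 1, the fraction of central cuts is at least a constant $c$, with probability tending to one as $m\to\infty$, uniformly in $B$. For a continuous feature under Option A, use $u\in[1/3,2/3]$. Under Option B, use the fact that a fixed fraction of the inputs lies in the middle third of the side.

Given the inputs and the cut, $\langle\psi,\mathbf y\rangle$ is a sum of independent terms with total variance at least $c$. Their third absolute central moments sum to at most $C\max_i|\psi_i|\le Ck_*^{-1/2}$. By the Berry–Esseen theorem [8], its distribution function is within $Ck_*^{-1/2}$ of the Gaussian one with the same mean and variance. Lemma 1(b) now gives
$$\mathbb P(\text{gain}\le\delta)\le C\big(\sqrt\delta+m^{-1/2}\big).$$
By Markov's inequality, condition 1 holds with probability at least $1-\pi/2$, provided that $\delta$ is small, $m_0$ is large and $\kappa\le c/2$. Fix this $\delta$.

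For condition 2, fix a continuous feature $j$. Freeze the $j$-th argument of $g$ and $Q_x$ at an endpoint of $B$. Under the resulting law, column $j$ is independent of the labels. It orders them by a uniform permutation, and the cut with parameter $u$ satisfies $k/m\to u$ in probability, uniformly in $u$. With probability tending to one, the empirical label variance $\hat s$ lies in $[c,C]$. Also $\max_iy_i^2=o_P(m)$. These statements hold uniformly in $B$.

We use the following invariance principle [2, Theorem 24.1]. Suppose that $a_1,\dots,a_m$ have sum zero and sum of squares one, and that $\max_i|a_i|\to0$. Then the partial sums of a uniform permutation converge in law to a Brownian bridge $W$. Along any sequence of boxes, it follows that
$$\text{gain}(u)/\hat s\ \Longrightarrow\ \frac{W(u)^2}{u(1-u)}$$
locally uniformly on $(0,1)$.

The bridge has an interior zero almost surely. Hence the set on which the limit is below $\delta/C$ has positive Lebesgue measure almost surely. This measure is a lower semicontinuous function of the path. By the portmanteau theorem, we can decrease $\kappa$ and increase $m_0$ so that condition 2 fails for feature $j$ with probability at most $\pi/(4d)$ under the frozen law.

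Finally, if the side of $j$ is at most $\eta'$ and $m\le M$, freezing changes the law by at most $\pi/(4d)$ in total variation, for small enough $\eta'$. This proves (12).

**Step 2: the sides shrink one at a time.** Choose a training index uniformly at random. Let $v(M)$ be the frontier node containing it. We prove by induction on $r$ that, for all $M$ and $\eta$,
$$\mathbb P\big(v(M)\text{ has at least }r\text{ sides of length at most }\eta\big)\to1.\tag{13}$$
The case $r=0$ is trivial, and the case $r=D$ is the lemma.

Assume (13) for some $r<D$, and fix $M$, $\eta\in(0,1)$ and $\varepsilon>0$. Choose $\pi$ with $\varphi(\pi)\le\varepsilon$, and take $\delta,\kappa,m_0$ from Step 1. For an integer $T$ to be chosen, set
$$M_l=\lceil1/\pi\rceil^l\max(M,m_0),\qquad l=0,\dots,T.$$
Take $\eta'\le\eta$ so that (12) holds up to size $M_T$. We also require $\eta'$ to be smaller than every gap in the sets $F_j$. By induction, whp $v(M_T)$ has a set $J$ of $r$ sides of length at most $\eta'$.

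Call $l\ge1$ *good* if $v(M_l)$ is favorable and has size above $\pi M_l$. Lemma 3 shows that each $l$ is good with probability at least $1-\varepsilon-o(1)$. Thus at least $T/2$ indices are good with probability at least $1-2\varepsilon-o(1)$. Since $\pi M_l\ge M_{l-1}$, good indices correspond to distinct strict ancestors of $v(M)$.

Consider such an ancestor. If all features outside $J$ are constant there, we already have the required additional short side. Otherwise, condition on the data, the chosen index and the random inputs above this node. With probability at least $\kappa^K/D$, all of the following occur:

- The first drawn feature lies outside $J$.
- Every candidate on a feature in $J$ has gain at most $\delta$.
- Every other candidate is central and has gain above $\delta$.

Here we used that the discrete features in $J$ are constant and so are not drawn. On this event, the greedy cut multiplies some side outside $J$ by at most $\rho$.

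The conditional success probability $\kappa^K/D$ does not depend on $T$. For large $T$, comparison with a binomial variable shows that, apart from an event of probability at most $\varepsilon$, having $T/2$ such trials gives at least $D\log\eta/\log\rho$ successes. Some side outside $J$ is then at most $\eta$ in $v(M)$. The total failure probability is at most $3\varepsilon+o(1)$, which proves (13) for $r+1$. ∎

## C Proof of Theorem 2

Write $\Pi_A=\sum_{j\in A}\Pi_j$ and $f_A=\mathbb E[f\mid x^{(A)}]-\mathbb Ef$. Define $\Pi_{A^c}$ and $f_{A^c}$ in the same way. Both functions are continuous.

Lemma 4(b) bounds the part of $\Pi_A\mathbf f_{A^c}$ that comes from upper nodes. Lemma 6 and uniform continuity bound the remaining part. Since $M$ is arbitrary, and the roles of $A$ and $A^c$ can be exchanged,
$$\|\Pi_A\mathbf f_{A^c}\|+\|\Pi_{A^c}\mathbf f_A\|=o_P(\sqrt n).$$

The projection $\Pi_A$ annihilates constants, so
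$$\|\Pi_A\mathbf f\|\le\|\mathbf f-(\mathbb Ef)\mathbf 1-\mathbf f_{A^c}\|+o_P(\sqrt n).$$
Squaring and applying the law of large numbers gives the upper bound.

The empirical mean of $\mathbf f_A$ tends to zero, so $\Pi_A\mathbf f_A=\mathbf f_A+o_P(\sqrt n)$. Therefore
$$\|\Pi_A\mathbf f\|\,\|\mathbf f_A\|\ge\langle\mathbf f,\Pi_A\mathbf f_A\rangle=n\operatorname{Var}f_A+o_P(n).$$
Since $\|\mathbf f_A\|^2/n\to\operatorname{Var}f_A$, this gives the lower bound, which is trivial when $\operatorname{Var}f_A=0$. The signal importances are bounded, so the errors also vanish in $L^1$. ∎

## D Proof of Proposition 1

The enlarged model satisfies Assumption 1. It has $d+q$ continuous features and the same $f$ and $\sigma^2$. Apply Theorem 2 with $A$ consisting of one appended feature. The upper bound is zero, so the signal importance of that feature tends to zero.

Theorem 1 now gives $\mathrm{MDI}_*\to\sigma^2/(d+q)$. For each original feature, it gives $\mathrm{MDI}_j-I_j\to\mathbf 1\{j\le d\}\,\sigma^2/(d+q)$. The three limits follow. ∎
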